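# Gap-Dependent Berry–Esseen Bounds for the Best Subgroup in Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive experiments can direct enrollment or treatment toward finding the subgroup that benefits most. Wei, Ma and Wang proposed two such designs and proved asymptotic normality for the selected subgroup, at a fixed distribution with distinct effects and a unique oracle allocation. We give a finite-sample theory for the fully adaptive versions of both designs. We assume a fixed number of subgroups, bounded fourth moments, and variances and sampling probabilities bounded away from zero.

Let $N$ be the sample size and $\Delta$ the gap between the two largest effects, truncated at one. Under adaptive enrichment, the normal approximation error of the Wald statistic is $O(1/(\sqrt N\Delta))$. Under response-adaptive randomization it is $O(\min\{1/(\kappa\sqrt N\Delta),(\sqrt N\Delta)^{-1/2}\})$, where $\kappa>0$ is an explicit margin. Hence the rate is $N^{-1/2}$ at every fixed distribution with a unique best subgroup. We also show that normality holds if and only if $\sqrt N\Delta\to\infty$.

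With at least three subgroups and suitable allocation constraints, no design that learns the oracle while keeping sampling probabilities bounded below can reduce the worst-case Wald error below order $1/(\sqrt N\Delta)$. Finally, a reweighted interval undercovers by at most $O(N^{-1/2}\log N)$ for every configuration of effects, including ties.

## 1 Introduction

### 1.1 Motivation

An experiment on treatment effect heterogeneity usually ends by naming the most responsive subgroup and reporting an interval for its effect. Wei, Ma and Wang [18] design experiments for this purpose. They define an oracle allocation through a large deviation criterion and estimate it sequentially, by response-adaptive randomization (RAR) or by adaptive enrichment (AE). Their main results, Theorems 1 and 2, show that the allocation converges to the oracle and that the selected effect estimator is asymptotically normal.

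These results treat the gaps between effects as fixed, so the best subgroup eventually becomes obvious. Yet adaptation matters most when the leading subgroups are close. The oracle depends on ratios of gaps, and small gaps magnify the noise that feeds back into the design. This raises three questions. How accurate is the Wald statistic at a given sample size and gap? Could another way of learning the oracle do better? What should be reported when the gap may be zero?

### 1.2 Our contribution

We study the fully adaptive setting, with the probability floors and moment bounds of Section 4.1.

First, we strengthen both main theorems of [18] to finite-sample bounds (Theorems 1 and 2). The rate is $1/(\sqrt N\Delta)$ for AE, and also for RAR when the margin $\kappa$ is bounded below. For RAR it is never worse than the square root of this quantity. The oracle need not be unique, inferior subgroups may tie, and four moments suffice. The main tool is a Berry–Esseen bound for arbitrary adaptive designs that is *linear* in the instability of the sampling probabilities (Proposition 1).

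Second, we prove converses. The condition $\sqrt N\Delta\to\infty$ is necessary and sufficient for normality (Corollary 1). Suppose there are at least three subgroups, the floor is small and, for RAR, the treatment budget is below one half. Then every design with overlap that learns the oracle has worst-case Wald error of order at least $1/(\sqrt N\Delta)$ (Theorem 3). This polynomial error is a cost of learning the allocation, and it persists when incorrect selection is negligible.

Third, we show that reweighting removes this cost, up to a logarithmic factor, without changing the design (Theorem 4). The resulting interval needs no gap condition.

### 1.3 Existing literature

First-order limit theory for response-adaptive designs is developed in [12], and recently in [2, 22]. A standard sufficient condition for normality is the stability condition of Lai and Wei [13].

Quantitative versions of stability lose a power. For random sums, concentration of the sample size to relative accuracy $\rho$ gives an error of order $\rho^{1/2}$ [14]. The closest recent result, by Halder et al. [11], treats a regularized bandit algorithm with bounded losses and known variance. Its bound has a term $\rho^{1/3}$, where $\rho$ controls the time-averaged sampling probabilities. At $\rho=N^{-1/2}$, bounds of these forms give $N^{-1/4}$ and $N^{-1/6}$. Proposition 1 uses stagewise control of the probabilities and gives $N^{-1/2}$ for the studentized statistic. Its smoothing and self-bounding steps follow Bolthausen [4], and we apply them to a replacement of assignment rules.

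Woodroofe [20] and Woodroofe and Coad [21] use Stein's identity to expand coverage probabilities averaged over parameters in Gaussian sequential designs. Our lower bound rests on their idea, whereas our upper bounds hold at each distribution. Wang, Chen and Lu [17] find the leading approximation error for tied optimal arms after bandit sampling.

The estimators in Theorem 4 adapt the variance stabilization of [3, 10] and the online evaluation of Luedtke and van der Laan [16], which [19] extends to adaptive data. Our contribution there is the uniform error bound. Other approaches to inference after selection appear in [1, 5]. The oracle criterion goes back to [8]. Whether its selection exponent is attainable is a separate question, studied in [9, 15].

## 2 Adaptive experiment framework

Subjects $t=1,\dots,N$ enroll one at a time. The covariate space is partitioned into subgroups $\mathcal S_1,\dots,\mathcal S_m$, with $m\ge2$. Subject $t$ has covariates $X_t$, treatment $D_t\in\{0,1\}$ and outcome $Y_t$. The subject belongs to *cell* $(j,d)$ if $X_t\in\mathcal S_j$ and $D_t=d$. With $\mathcal H_t$ denoting the history, write
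$$p_{tj}=\mathbb P(X_t\in\mathcal S_j\mid\mathcal H_{t-1}),\qquad e_{tjd}=\mathbb P(D_t=d\mid X_t\in\mathcal S_j,\mathcal H_{t-1}),\qquad \pi_{tjd}=p_{tj}e_{tjd}.$$

Given the history and the cell $(j,d)$, the outcome has the law of the potential outcome $Y(d)$ given $X\in\mathcal S_j$. Equivalently, each cell has its own i.i.d. outcome sequence, revealed in order. Let $\mu_{jd}$ and $\sigma_{jd}^2$ be the cell mean and variance. Label the effects $\tau_j=\mu_{j1}-\mu_{j0}$ so that $\tau_1\ge\dots\ge\tau_m$.

Let $N_{jd}$, $\bar Y_{jd}$ and $\hat\sigma^2_{jd}$ be the final cell count, sample mean and sample variance (with divisor $N_{jd}$). The Wald statistic of [18] is
$$T_N=\frac{\hat\tau_{j^*}-\tau_1}{\hat s_{j^*}},\qquad \hat\tau_j=\bar Y_{j1}-\bar Y_{j0},\qquad \hat s_j^2=\sum_{d}\frac{\hat\sigma_{jd}^2}{N_{jd}},\qquad j^*\in\arg\max_j\hat\tau_j .$$
An extra subscript $t$ on an estimator means that it uses the first $t$ subjects. Undefined statistics are set to zero.

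## 3 Oracle allocation strategies and plug-in designs

When $\tau_1>\tau_2$, both oracle problems of [18] can be written as
$$\min_{x\in[\ell,1-\ell]^m}\ \max_{j\ge2}\frac{V_1(x_1)+V_j(x_j)}{(\tau_1-\tau_j)^2}\qquad\text{subject to}\qquad\sum_jw_jx_j\le b. \tag{1}$$

**Response-adaptive randomization.** The subgroup proportions $p_j$ are fixed, $x_j$ is the treatment probability, and $b$ is the treatment budget. Here
$$w_j=p_j,\qquad V_j(x)=\frac{\sigma_{j1}^2}{p_jx}+\frac{\sigma_{j0}^2}{p_j(1-x)}.$$

**Adaptive enrichment.** The treatment probabilities $e_j$ are fixed, and $x_j$ is the enrollment probability. Here
$$w_j=b=1,\qquad V_j(x)=\frac1x\Big(\frac{\sigma_{j1}^2}{e_j}+\frac{\sigma_{j0}^2}{1-e_j}\Big).$$
Every AE solution has $\sum_jx_j=1$, since otherwise raising $x_1$ improves it. The AE problem in [18] is written with $x_j>0$, but Lemma 1 there requires a positive lower bound. We make this floor $\ell$ explicit. It leaves the oracle unchanged when it is below the smallest oracle proportion.

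**Plug-in design.** The first $n_1$ subjects follow a fixed allocation in $[\ell,1-\ell]^m$, which sums to one in AE. Each later subject $t$ follows any measurably chosen solution $\hat x_t$ of (1), computed from the preceding data. The computation uses sample means and variances, the empirical ranking, and empirical frequencies for $p_j$ (RAR) or $e_j$ (AE). The initial allocation is used if a cell is empty, a sample variance vanishes, or the empirical leaders tie.

## 4 Theoretical investigation

We first give a result for general adaptive experiments, then apply it to the plug-in designs and study its limits. All proofs are in the Supplementary Materials.

### 4.1 Assumptions and notation

**Assumption 1.** For some $\delta>0$, every cell has variance at least $\delta$ and fourth central moment at most $1/\delta$.

**Assumption 2.** For RAR, $p_j\ge\delta$ for all $j$, $b<1$, and $0<\ell<\min(b,1/2)$. For AE, $\delta\le e_j\le1-\delta$ for all $j$, and $0<\ell<1/m$.

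A design has *overlap* if all $\pi_{tjd}\ge\delta_0$ for a constant $\delta_0>0$. Assumption 2 gives overlap for the plug-in designs. Positive constants $c,C$ depend only on $m,\delta,\delta_0,\ell,b$. The distributions may change with $N$. We write $\|\cdot\|_2$ for the $L^2$ norm and $d_K(Z)=\sup_y|\mathbb P(Z\le y)-\Phi(y)|$.

Let $x^*$ be the solution of (1) with least cost $\sum_jw_jx_j$, which is unique by Lemma 1. Let $\pi^*_{jd}$ be its cell probabilities. Let $q_j$ minimize $V_j$ on $[\ell,1-\ell]$; in RAR this is the clipped Neyman allocation. For RAR, define
$$\kappa=\min\{q_j-x_j^*:\ x_j^*<q_j\},$$
with $\kappa=1$ if the set is empty. For AE, put $\kappa=1$. Thus $\kappa$ is always positive. Finally, set
$$\Delta=\min(1,\tau_1-\tau_2),\quad \varepsilon_N=\min\Big(1,\frac1{\sqrt N\Delta}\Big),\quad \omega(\varepsilon)=\min\Big(\frac\varepsilon\kappa,\sqrt\varepsilon\Big),\quad r_N=\omega(\varepsilon_N).$$
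Then $N^{-1/2}\le\varepsilon_N\le r_N\le\sqrt{\varepsilon_N}$, and $r_N=\varepsilon_N$ in AE.

### 4.2 Normal approximation in a general adaptive experiment

**Proposition 1.** *Let Assumption 1 hold, and fix any design and any subgroup $j$. Let $\pi_t^\circ\in[\delta_0,1]^2$ be deterministic vectors whose entries sum to at most one. Put $\gamma_t=\|(\pi_{tj0},\pi_{tj1})-\pi_t^\circ\|_2$. Then*
$$d_K\Big(\frac{\hat\tau_j-\tau_j}{\hat s_j}\Big)\le C\rho,\qquad \rho=\frac1{\sqrt N}+\sum_{t=1}^N\frac{\gamma_t}{N^{1/4}(N-t+1)^{3/4}}.$$

The weights sum to at most four. The assignment rule need not be smooth, the outcomes may be discrete, and the allocation of the other subgroups need not stabilize.

### 4.3 Theoretical properties of the plug-in designs

**Lemma 1** (Stability of the oracle). *Let Assumptions 1 and 2 hold, with $\tau_1>\tau_2$. All solutions of (1) have the same first coordinate, and the least-cost solution is unique. In AE it is the only solution.*

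*Let $\varepsilon\le c$. Perturb the variances and the fixed probabilities by at most $\varepsilon$, and the effects by at most $\varepsilon\Delta$. Every solution $\tilde x$ of the perturbed problem satisfies*
$$|\tilde x_1-x_1^*|\le C\omega(\varepsilon).$$
*In AE, $|\tilde x-x^*|\le C\varepsilon$. In RAR, $|\tilde x-x^*|\le C\sqrt\varepsilon$ if $\tilde x$ has least cost or the original problem has a unique solution.*

**Theorem 1** (Convergence of the allocation). *Let Assumptions 1 and 2 hold, with $\tau_1>\tau_2$. Under either plug-in design, for $n_1<t\le N$ and $d=0,1$,*
$$\|\hat x_{t1}-x_1^*\|_2\le Cr_N\sqrt{N/t},\qquad \|N_{1d}/N-\pi_{1d}^*\|_2\le C(r_N+n_1/N).$$
*In AE these bounds hold for every subgroup. In RAR they hold for every subgroup with $\sqrt{\varepsilon_N}$ in place of $r_N$, provided the design chooses least-cost solutions or (1) has a unique solution.*

Our main result follows.

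**Theorem 2** (Berry–Esseen bound for the selected subgroup). *Let Assumptions 1 and 2 hold, with $\tau_1>\tau_2$. For every $N$, every $n_1$ and every choice among solutions, the plug-in designs satisfy $d_K(T_N)\le Cr_N$. In particular,*
$$\text{AE:}\quad d_K(T_N)\le\frac C{\sqrt N\Delta},\qquad\qquad \text{RAR:}\quad d_K(T_N)\le C\min\Big\{\frac1{\kappa\sqrt N\Delta},\ \frac1{(\sqrt N\Delta)^{1/2}}\Big\}.$$
*If $\sqrt N\Delta\to\infty$ and $n_1=o(N)$, then also*
$$N\hat s_{j^*}^2=V_1(x_1^*)+O_p(r_N+n_1/N),\qquad \frac{\sqrt N(\hat\tau_{j^*}-\tau_1)}{\sqrt{V_1(x_1^*)}}\Rightarrow\mathcal N(0,1).$$

At a fixed distribution, Theorem 2 gives the limit law of [18] with rate $N^{-1/2}$, even where the oracle is nonunique or nondifferentiable. Its gap condition cannot be weakened.

**Corollary 1.** *Consider either plug-in design along any sequence of distributions satisfying Assumptions 1 and 2 with fixed constants. Then $T_N\Rightarrow\mathcal N(0,1)$ if and only if $\sqrt N\Delta\to\infty$. Necessity holds for every design with overlap.*

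### 4.4 Comparison with other designs

**Theorem 3** (The cost of learning the oracle). *Let $m\ge3$. Assume $0<\ell\le1/(10m)$ in AE, or $0<10\ell\le b<1/2$ in RAR. Let $\Delta_N\in(0,1]$ satisfy $\sqrt N\Delta_N\to\infty$. There are families $\mathcal G_N$ of Gaussian models with unit variances, $\Delta_N\le\Delta\le C\Delta_N$ and $\kappa\ge c$, such that the following hold for all large $N$.*

*(i) Every design satisfies $\sup_{\mathcal G_N}\mathbb E|N_{11}/N-\pi_{11}^*|\ge c/(\sqrt N\Delta_N)$.*

*(ii) If a sequence of designs has overlap and $\sup_{\mathcal G_N}\mathbb E|N_{1d}/N-\pi_{1d}^*|\to0$ for $d=0,1$, then*
$$\sup_{\mathcal G_N}\big|\mathbb P(T_N\le0)-\tfrac12\big|\ge\frac c{\sqrt N\Delta_N}.$$

Part (ii) covers the plug-in designs with $n_1=o(N)$, and it matches Theorem 2 on $\mathcal G_N$. By contrast, Proposition 1 and Lemma A.1 give a nonadaptive design with overlap the error $O(N^{-1/2}+e^{-cN\Delta^2})$. For example, at $\Delta_N=N^{-1/4}$, complete randomization has error $O(N^{-1/2})$. Learning the oracle forces a worst-case error of order at least $N^{-1/4}$.

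### 4.5 Inference without separation

Suppose the treatment probabilities are known, and the subgroup probabilities are either known or constant in time. Let $\hat p_{tj}$ be $p_{tj}$ in the first case, and the empirical frequency before time $t$ in the second. For $t>n_0=\lceil\sqrt N\rceil$, define
$$\Gamma_{tj}=\hat\tau_{t-1,j}+\frac{(2D_t-1)(Y_t-\bar Y_{t-1,jD_t})}{e_{tjD_t}},\qquad h_{tj}=\frac{\mathbf 1\{X_t\in\mathcal S_j\}}{\{(N-n_0)\,\hat p_{tj}\sum_d\hat\sigma^2_{t-1,jd}/e_{tjd}\}^{1/2}}.$$
Put $H_j=\sum_{t>n_0}h_{tj}$ and $\tilde\tau_j=H_j^{-1}\sum_{t>n_0}h_{tj}\Gamma_{tj}$. Define $H_0$ and $\tilde\tau_0$ in the same way, using the current leader $J_t\in\arg\max_j\hat\tau_{t-1,j}$ in place of $j$ in term $t$. With $z=\Phi^{-1}(1-\alpha/2)$, let
$$I_N=\Big[\tilde\tau_0-z/H_0,\ \max_{1\le j\le m}(\tilde\tau_j+z/H_j)\Big].$$

**Theorem 4.** *Let Assumption 1 hold, let $N\ge4$, and consider any such design with overlap. For every configuration of effects, including ties:*

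*(i) $d_K\big(H_{j^*}(\tilde\tau_{j^*}-\tau_1)\big)\le C(N^{-1/2}\log N+e^{-cN\Delta^2})$.*

*(ii) $\mathbb P(\tau_1\in I_N)\ge1-\alpha-CN^{-1/2}\log N$, and $I_N$ has length $O_p(N^{-1/2})$ uniformly.*

*(iii) For a plug-in design under Assumption 2, with $\sqrt N\Delta\to\infty$ and $n_1=o(N)$, the endpoints of $I_N$ equal $\hat\tau_{j^*}\pm z\hat s_{j^*}+o_p(N^{-1/2})$.*

## 5 Discussion

The accuracy of Wald inference after learning the oracle is governed by $N\Delta^2$, and reweighting restores nearly the accuracy of a fixed design. Several questions remain. For RAR with $\kappa\to0$, we have not shown that $(\sqrt N\Delta)^{-1/2}$ is sharp. Theorem 3 concerns the distribution function, so the two tail errors of a symmetric interval may partly cancel. We also have not treated a growing number of subgroups, vanishing floors, or the calibrated multi-stage designs of [18].

## Supplementary Materials

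### A Estimation errors

Let $\mathrm{err}_t$ be the largest error at time $t$ among the cell means, the cell variances, and the empirical frequencies of any probabilities $p_j$ or $e_j$ that the design leaves fixed. Truncate it at one, and set it to one if a cell is empty.

**Lemma A.1.** *Under Assumption 1 and overlap, for $a>0$,*
$$\mathbb E\,\mathrm{err}_t^2\le \frac Ct,\qquad \mathbb P\Big(\max_{s\ge t}\mathrm{err}_s>a\Big)\le \frac C{a^2t},\qquad \mathbb P(j^*\ne1)\le C\min\{\varepsilon_N^2,\ N^{-1/2}+e^{-cN\Delta^2}\}.$$

*Proof.* For a subject in cell $(j,d)$, put $\xi=(Y-\mu_{jd})/\sigma_{jd}$. Let $S_{jd}(t)$ and $R_{jd}(t)$ be the sums of $\xi$ and $\xi^2-1$ in that cell up to time $t$. Together with the centered counts $N_{jd}(t)-\sum_{s\le t}\pi_{sjd}$, they form a vector martingale $M_t$ with $\mathbb E|M_t|^2\le Ct$.

If all counts are at least $\delta_0t/2$, the formulas for the estimators give $\mathrm{err}_t\le C|M_t|/t$. Otherwise $|M_t|\ge\delta_0t/2$, and the same inequality holds. This proves the first bound. Doob's inequality on dyadic blocks proves the second.

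The event $j^*\ne1$ implies $\mathrm{err}_N\ge\Delta/4$, which gives the bound $C\varepsilon_N^2$. Outside an event of probability $C/N$, it also implies that one of the first $N$ partial sums $S_k$ of some cell's standardized sequence has $|S_k|\ge cN\Delta$. Apply the maximal inequality $\mathbb P(\max_{k\le N}S_k\ge a)\le2\mathbb P(S_N\ge a-\sqrt{2N})$ to both signs, followed by the classical Berry–Esseen theorem. ∎

### B Proof of Proposition 1

We use two published results. Put $g(a)=\min(a^2,|a|^3)$.

* Independent centered variables with total variance one satisfy $d_K(\sum_i\zeta_i)\le4.1\sum_i\mathbb Eg(\zeta_i)$ [6].
* Let $U$ have characteristic function $(1-|u|)_+$, and let $F^\eta$ be the convolution of a distribution function $F$ with the law of $\eta U$. If $G$ has density at most one, then $\|F-G\|_\infty\le2\|F^\eta-G^\eta\|_\infty+24\eta/\pi$ [7, Section XVI.3].

Drop the index $j$. We may assume that $N$ is large and $\rho$ is small. By monotonicity, it suffices to treat a fixed threshold $y$ with $|y|\le N^{1/4}$.

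**Step 1: Linearizing the standard error.** Put $\nu_d=\max(N_d,\delta_0N/2)$, $v=\sum_d\sigma_d^2/\nu_d$ and $\lambda_d=\sigma_d^2/(\nu_dv)$. With the final sums $S_d,R_d$ from Section A, define
$$W=\sum_d\frac{(2d-1)\sigma_dS_d}{\nu_d\sqrt v},\qquad Q=\sum_d\lambda_d\frac{R_d}{\nu_d},\qquad B=\sum_d\lambda_d\frac{S_d^2}{\nu_d^2},\qquad L=W-\frac{yQ}2 .$$
We have $\mathbb E|N_d-\sum_t\pi^\circ_{td}|\le\sqrt N+\sum_t\gamma_t\le N\rho$ and $\mathbb E(Q^2+B)\le C/N$. Outside an event of probability $C\rho$, therefore, $\nu_d=N_d$ and $Q^2+B\le N^{-1/2}$.

There the studentized statistic equals $W/\sqrt{1+Q-B}$, and $|\sqrt{1+Q-B}-1-Q/2|\le2N^{-1/2}$. It thus suffices to show
$$\mathbb P\big(L\le y\pm2|y|/\sqrt N\big)=\Phi(y)+O(\rho). \tag{2}$$

A subject in arm $d$ of the subgroup contributes $\zeta=\alpha_d\xi+\beta_d(\xi^2-1)$ to $L$. The coefficients depend on the final counts, with $|\alpha_d|\asymp N^{-1/2}$ and $|\beta_d|\le CN^{-3/4}$. Changing a count by one changes them by $O(N^{-3/2})$.

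For fixed coefficients, $\mathbb E\zeta^2\asymp1/N$. The inequality $g(a+a')\le8(|a|^3+a'^2)$ gives
$$\mathbb Eg(u\zeta)\le C(|u|^3+u^2)N^{-3/2}. \tag{3}$$
Since $|\mathbb Ee^{iu\zeta}-1+u^2\mathbb E\zeta^2/2|\le\mathbb Eg(u\zeta)$, there is $c_0>0$ such that
$$|\mathbb Ee^{iu\zeta}|\le e^{-cu^2/N}\qquad\text{for }|u|\le c_0\sqrt N. \tag{4}$$

**Step 2: Hybrid designs.** Hybrid $k$ follows the given design through time $k$. Each later subject $t$ independently enters arm $d$ of the subgroup with probability $\pi^\circ_{td}$, and is otherwise outside the subgroup. Let $F_k$ be the distribution function of $L$ under hybrid $k$. Hybrid $N$ is the given design.

Under hybrid 0, both counts exceed $\delta_0N/2$ with probability $1-O(1/N)$. Given such assignments, $L$ is an independent centered sum and $W$ has variance one. Hence the conditional standard deviation $\varsigma$ of $L$ satisfies $|\varsigma-1|\le C|y|/\sqrt N$.

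Set $\varsigma=1$ for the other assignments, and let $G(x)=\mathbb E\Phi(x/\varsigma)$. Its density is at most one. By (3) and [6], and by the mean value theorem, respectively,
$$\|F_0-G\|_\infty\le CN^{-1/2},\qquad G\big(y\pm2|y|/\sqrt N\big)=\Phi(y)+O(N^{-1/2}).$$
So (2) follows if $K=\max_k\|F_k-G\|_\infty$ is $O(\rho)$. Take $\eta=\rho/c_0\le1$, so that $1/\eta\le c_0\sqrt N$.

**Step 3: Changing one assignment.** Compare hybrids $t$ and $t-1$. Let $\mathcal F$ be generated by $\mathcal H_{t-1}$ and the assignments after time $t$. For $a\in\{0,1,\emptyset\}$, let $L^a$ be the value of $L$ when subject $t$ is placed in arm $a$, where $\emptyset$ means outside the subgroup. Given $\mathcal F$,
$$L^a=A^a+\sum_{i=t}^N\zeta_i^a,$$
where $A^a$ is known and the $\zeta_i^a$ are independent and centered. Step 1 gives
$$\sum_{i=t}^N\|\zeta_i^a-\zeta_i^0\|_2\le CN^{-1/2},\qquad |A^a-A^0|\le C\Lambda/N. \tag{5}$$
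The norms in (5) are conditional on $\mathcal F$. The variable $\Lambda=N^{-1/2}\sum_d(|S_d(t-1)|+|R_d(t-1)|)$ satisfies $\mathbb E\Lambda^2\le C$.

Let $r$ be the number of subjects after time $t$ in the subgroup, and put $s^2=(r+1)/N+\eta^2$. Add an independent $\eta U$ to $L^0$, and replace the $\zeta_i^0$ by the $\zeta_i^a$ one at a time.

Consider one replacement, of $\zeta$ by $\zeta'$. Let $\Psi$ be the characteristic function of $\eta U$ plus the other summands. It is Lipschitz and supported on $|u|\le1/\eta$. Each summand's characteristic function has derivative at most $C|u|/N$. By (4), almost everywhere,
$$|\Psi(u)|\le Ce^{-cs^2u^2},\qquad|\Psi'(u)|\le C(\eta+s^2|u|)e^{-cs^2u^2}.$$
Define
$$\chi(u)=\frac{\mathbb Ee^{iu\zeta'}-\mathbb Ee^{iu\zeta}}{iu}=\int_0^1\mathbb E\big[(\zeta'-\zeta)e^{iu(\zeta+\theta(\zeta'-\zeta))}\big]\,d\theta .$$
Then $\chi(0)=0$ and $|\chi'|\le C\vartheta$, where $\vartheta=\|\zeta'-\zeta\|_2/\sqrt N$. Therefore
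$$\int|\chi\Psi|\le C\vartheta/s^2,\qquad \int|(\chi\Psi)'|\le C\vartheta/s.$$

By Fourier inversion, the replacement changes the distribution function at $x$ by $-(2\pi)^{-1}\int e^{-iu(x-A^0)}\chi\Psi\,du$. Bounding this directly, and again after one integration by parts, gives $C\vartheta s^{-2}\min(1,s/|x-A^0|)$.

It remains to shift $A^0$ to $A^a$. The smoothed sum has density at most $C/s$, again by (4). Summing with (5), we obtain
$$\big|\mathbb P(L^a+\eta U\le x\mid\mathcal F)-\mathbb P(L^0+\eta U\le x\mid\mathcal F)\big|\le\frac C{Ns^2}\min\Big(1,\frac s{|x-A^0|}\Big)+\frac{C\Lambda}{Ns}. \tag{6}$$

**Step 4: Summation.** Let $s_t^2=(N-t+1)/N+\eta^2$, so that $1\le s_t^2/s^2\le N-t+1$. The count $r$ is independent of $\mathcal H_{t-1}$. Hoeffding's inequality gives $\mathbb P(r<\delta_0(N-t))\le e^{-c(N-t)}$, and hence $\mathbb Es^{-4}\le Cs_t^{-4}$.

Under hybrid $t-1$, subject $t$ enters arm 0 with probability at least $\delta_0$, independently of $\mathcal F$. In that case $|L-A^0|\le Cs_t$ with conditional probability at least $1/2$, by Chebyshev's inequality. Comparing $F_{t-1}$ with $G$ yields
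$$\mathbb P(|x-A^0|\le h)\le C(h+s_t+K)\qquad(h\ge0).$$
Consequently,
$$\mathbb E\min\Big(1,\frac{s_t^2}{(x-A^0)^2}\Big)\le\int_0^1\mathbb P\big(|x-A^0|\le s_t/\sqrt u\big)\,du\le C(s_t+K).$$

The two hybrids differ only in the probabilities of the three values of $a$, and these differences sum to zero. Multiply (6) by the differences and take expectations. Cauchy–Schwarz and the independence of $r$ from $\mathcal H_{t-1}$ give
$$\|F_t^\eta-F_{t-1}^\eta\|_\infty\le C\gamma_t\Big\{\frac{(s_t+K)^{1/2}}{Ns_t^2}+\frac1{Ns_t}\Big\}\le\frac{C\gamma_t(1+K/\eta)^{1/2}}{N^{1/4}(N-t+1)^{3/4}}.$$
Sum over $t\le k$ and apply the smoothing inequality to each $F_k$. This gives $K\le C\rho(1+K/\rho)^{1/2}$, so $K\le C\rho$. ∎

### C Proofs for the plug-in designs

#### C.1 Proof of Lemma 1

Tildes denote perturbed quantities. Divide the denominators in both problems by $(\tau_1-\tau_2)^2$, and call them $g_j$ and $\tilde g_j$. Then $g_j\ge g_2=1$ and $\tilde g_j/g_j=1+O(\varepsilon)$. Let $z,\tilde z$ be the resulting optimal values. They are bounded away from zero and infinity.

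The functions $V_j,\tilde V_j$ are uniformly Lipschitz and strongly convex. They and their first derivatives differ by $O(\varepsilon)$, so $|q_j-\tilde q_j|\le C\varepsilon$. If $x$ is feasible for one problem, then $(1-C\varepsilon)x+C\varepsilon\ell\mathbf 1$ is feasible for the other. Hence $|z-\tilde z|\le C\varepsilon$.

Every solution has $x_1\le q_1$. *Reduce* a solution by lowering each $x_j$, $j\ge2$, as far as optimality allows. A reduced solution satisfies
$$x_j\le q_j,\qquad V_j(x_j)=\min\{V_j(\ell),\ zg_j-V_1(x_1)\}\qquad(j\ge2). \tag{7}$$
Let $x$ and $\tilde x$ be reduced solutions of the two problems.

**Step 1: $|\tilde V_1(\tilde x_1)-V_1(x_1)|\le C\varepsilon$.** The argument is symmetric in the two problems. Suppose, then, that $a=\tilde V_1(\tilde x_1)-V_1(x_1)>C_1\varepsilon$, with $C_1$ large.

Let $J$ be the nonempty set of $j\ge2$ with $V_1(x_1)+V_j(x_j)=zg_j$. For $j\in J$ we have $g_j\le C$, and so $\tilde V_j(\tilde x_j)\le V_j(x_j)-a+C\varepsilon$. Thus
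$$\tilde V_1(\tilde x_1)\ge\tilde V_1(x_1)+a/2,\qquad V_j(\tilde x_j)\le V_j(x_j)-a/2\quad(j\in J).$$
Since $\tilde x_1\le\tilde q_1$ and $x_j\le q_j$, monotonicity and the Lipschitz bound give $x_1\ge\tilde x_1+ca$ and $\tilde x_j\ge x_j+ca$ on $J$.

Put $u_j=-V_j'(x_j)/w_j$, and define $\tilde u_j$ likewise. Strong convexity gives $\tilde u_1>u_1$, and $\tilde u_j<u_j$ on $J$. Also $\tilde u_j\ge0$ on $J$, because $\ell<\tilde x_j\le\tilde q_j$. We can therefore define $u=(\sum_{j\in J}1/u_j)^{-1}>0$.

In the original problem, lower $x_1$ at speed $1/w_1$ and raise each $x_j$, $j\in J$, at speed $u/(u_jw_j)$. This direction is feasible and preserves cost. Every active sum $V_1+V_j$ has derivative $u_1-u$, so optimality requires $u_1\ge u$.

In the perturbed problem, raise $\tilde x_1$ at speed $1/\tilde w_1$ and lower each $\tilde x_j$, $j\in J$, at speed $u/(u_j\tilde w_j)$. This direction is also feasible and preserves cost. The derivative of $\tilde V_1+\tilde V_j$ is $-\tilde u_1+u\tilde u_j/u_j<0$ on $J$, and $-\tilde u_1<0$ off $J$. This contradicts optimality.

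Taking $\varepsilon=0$ proves that $x_1$ is unique. By (7), the reduced solution is then unique, and it is the least-cost solution $x^*$.

**Step 2: From variances to allocations.** Step 1 and (7) give $|V_j(x_j)-V_j(\tilde x_j)|\le C\varepsilon$ for every $j$. Here, if $g_j$ exceeds a large constant, both coordinates equal $\ell$.

In AE every solution exhausts the budget, so every solution is reduced. Since $-V_j'\ge c$, the AE claims follow.

In RAR, put $y_j=\min(\tilde x_j,q_j)=\tilde x_j+O(\varepsilon)$. If $q_j>\ell$, then $-V_j'(y)\ge c(q_j-y)$ on $[\ell,q_j]$. Integration gives
$$|x_j-y_j|\max\{q_j-x_j,\ |x_j-y_j|\}\le C\varepsilon,$$
which is trivial if $q_j=\ell$. Thus $|x_j-\tilde x_j|\le C\sqrt\varepsilon$ always, and $|x_j-\tilde x_j|\le C\omega(\varepsilon)$ if $x_j<q_j$. Since $\tilde x_j\le\tilde q_j$, we also have
$$\tilde x_j\le x_j+C\omega(\varepsilon)\qquad\text{for every }j. \tag{8}$$

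It remains to bound $\tilde x_1$ from below. If $\tilde x_1=\tilde q_1$, then $\tilde x_1\ge x_1-C\varepsilon$. Otherwise $\tilde x$ exhausts the budget, so $\sum_j\tilde w_j(\tilde x_j-x_j)\ge-C\varepsilon$. Applying (8) to the other coordinates gives $\tilde x_1\ge x_1-C\omega(\varepsilon)$.

Finally, suppose $x$ is the only solution, and let $\bar x$ be any perturbed solution. Then $\bar x_j\ge\tilde x_j\ge x_j-C\sqrt\varepsilon$. If $x$ exhausts the budget, the budget constraint supplies matching upper bounds. Otherwise uniqueness forces $x_j=q_j$ for all $j$ and makes every sum active, since no coordinate can be raised without losing optimality. Then $V_j(\bar x_j)\le V_j(q_j)+C\varepsilon$, and strong convexity finishes the proof. ∎

#### C.2 Proofs of Theorems 1 and 2

Apply Lemma 1 with $\varepsilon=2\,\mathrm{err}_{t-1}/\Delta$. When $\varepsilon>c$, its bounds hold trivially for any allocation. For a random $\varepsilon\ge0$ we have $\|\omega(\varepsilon)\|_2\le\omega(\|\varepsilon\|_2)$. Also $\omega(\lambda\varepsilon)\le\lambda\omega(\varepsilon)$ for $\lambda\ge1$. Lemma A.1 now gives $\|\hat x_{t1}-x_1^*\|_2\le Cr_N\sqrt{N/t}$.

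Sum over $t$ and use $\|N_{1d}-\sum_t\pi_{t1d}\|_2\le\sqrt N$ to obtain the count bound. The other coordinates follow in the same way from the last two claims of Lemma 1. This proves Theorem 1.

In Proposition 1, take $j=1$. Let $\pi_t^\circ$ be the initial cell probabilities for $t\le n_1$, and the oracle probabilities afterwards. Then $\gamma_t=0$ for $t\le n_1$, and
$$\rho\le N^{-1/2}+Cr_N\sum_{t=1}^N\frac{N^{1/4}}{t^{1/2}(N-t+1)^{3/4}}\le Cr_N.$$
Replacing subgroup 1 by $j^*$ costs at most $\mathbb P(j^*\ne1)\le C\varepsilon_N^2$.

The variance statement follows from Theorem 1, Lemma A.1 and the identity $V_1(x_1^*)=\sum_d\sigma_{1d}^2/\pi^*_{1d}$. Slutsky's theorem gives the last claim. ∎

#### C.3 Proof of Corollary 1

Sufficiency follows from $r_N\le\sqrt{\varepsilon_N}$. Suppose $\sqrt N\Delta\not\to\infty$. Pass to a subsequence on which every $\sqrt N(\tau_1-\tau_j)$ converges in $[0,\infty]$, with finite limit exactly for $j$ in a set $J\supseteq\{1,2\}$. With probability tending to one, $j^*\in J$ and all counts exceed $\delta_0N/2$. The sample variances are consistent.

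Let $Z_j=(\hat\tau_j-\tau_j)/(\sum_d\sigma_{jd}^2/N_{jd})^{1/2}$, and fix a large $y$. If $T_N\le-y$, then $\hat\tau_j-\tau_1\le-y\hat s_{j^*}$ for all $j$. Up to an event of vanishing probability, this gives
$$Z_{j^*}\le-y+C',\qquad Z_j\le-cy+C'\quad(j\in J),$$
with $C'$ independent of $y$. Since $|J|\ge2$, it follows that $\sum_jZ_j^2\ge(1+c)y^2$ for a smaller $c>0$.

By Cauchy–Schwarz, $Z_j^2\le\sum_dS_{jd}^2/N_{jd}$. Donsker's theorem for the cell sequences therefore gives
$$\limsup\mathbb P(T_N\le-y)\le\mathbb P\Big(\sum_{j,d}\ \sup_{\delta_0/2\le s\le1}\frac{B_{jd}(s)^2}s\ge(1+c)y^2\Big),$$
where the $B_{jd}$ are independent Brownian motions. By Gaussian concentration, each supremum has finite exponential moments of all orders below $1/2$. The right side is thus $o(\Phi(-y))$ as $y\to\infty$, which excludes a standard normal limit. ∎

### D Proof of Theorem 3

**The family.** Take unit variances, with $p_j=1/m$ in RAR and $e_j=1/2$ in AE. All $V_j$ equal one function $V$, with minimizer $q$. The budget reads $\sum_jx_j\le\bar b$, where $\bar b=mb$ in RAR and $\bar b=1$ in AE. In both cases $\ell\le\bar b/(10m)$, $\bar b/m<q$, and $x^2|V'(x)|$ is nonincreasing on $(0,q]$.

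Set $\tau_1=\theta\Delta_N$, $\tau_2=0$ and $\tau_3=\dots=\tau_m=-B\Delta_N$. By scale invariance and Lemma 1, the oracle $x^*(\theta)$ does not depend on $N$ and is continuous on $[1,\infty]$. Here $\theta=\infty$ means equal gaps. For a large constant $B$, subgroups $3,\dots,m$ are inactive at $\theta=1$. Symmetry then gives
$$x_1^*(1)=\bar x:=\min\Big\{q,\frac{\bar b-(m-2)\ell}2\Big\}\ge\min(q,\,0.45\,\bar b)>\frac{\bar b}m.$$

At $\theta=\infty$ the oracle has the form $(x_1,y,\dots,y)$. Suppose $x_1\ge\bar x$. Then $y<\bar b/m<x_1$. Moving budget from subgroup 1 to the others cannot help, so $(m-1)|V'(x_1)|\ge|V'(y)|>0$. In RAR this gives $x_1<q$, which is automatic in AE. Hence $x_1\ge0.45\,\bar b$.

Monotonicity of $x^2|V'(x)|$ gives $y\ge x_1/\sqrt{m-1}$. The total cost is then at least $0.45(1+\sqrt2)\bar b>\bar b$, a contradiction. So $x_1^*(\infty)<\bar x$.

There is therefore a compact interval $\Theta=[\theta',\theta'']\subset[1,\infty)$ on which $x_1^*<q$, with $x_1^*(\theta')\ne x_1^*(\theta'')$. In RAR no other coordinate equals $q$ on $\Theta$. Indeed $V'(q)=0$, so moving budget from such a coordinate to $x_1$ would improve the objective. By continuity, $\kappa\ge c$ on $\Theta$.

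Let $\mathcal G_N$ consist of these Gaussian models with $\theta\in\Theta$, $\mu_{10}\in\mathbb R$, and the other control means zero.

**Part (i).** Fix $\mu_{10}=0$. Divide $\Theta$ into $O(\sqrt N\Delta_N)$ pieces, across each of which $\tau_1$ changes by at most $N^{-1/2}$. Across some piece, $\pi_{11}^*$ changes by at least $c/(\sqrt N\Delta_N)$. Under any design, the two endpoint experiments have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. Le Cam's two-point bound gives (i).

**Part (ii).** Write $\tau=\tau_1$ and $\mu=\mu_{10}$. On the event $E=\{N_{10},N_{11}\ge\delta_0N/2\}$, put $s^2=1/N_{10}+1/N_{11}$ and $Z=(\hat\tau_1-\tau)/s$. The density $f$ of the data depends on $(\tau,\mu)$ only through the factor
$$\exp\{-N_{11}(\bar Y_{11}-\mu-\tau)^2/2-N_{10}(\bar Y_{10}-\mu)^2/2\}.$$
For fixed data, the operator $\mathcal D=s\,\partial_\tau-(N_{10}s)^{-1}\partial_\mu$ satisfies $\mathcal Df=Zf$ and $\mathcal DZ=-1$.

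Let $\psi(z)=\Phi(-|z|)/\Phi'(z)$. This function is bounded and Lipschitz, and $z\psi(z)-\psi'(z)=\operatorname{sign}z$ for $z\ne0$. Therefore
$$\mathcal D\{\psi(Z)f\}=\operatorname{sign}(Z)f\qquad\text{almost everywhere}.$$

Integrate over $(\tau,\mu)\in\Delta_N\Theta\times[0,M]$, and then over the data in $E$. Put $a_N(\theta,\mu)=\mathbb E[\mathbf 1_E\,s\,\psi(Z)]$. The boundary terms from $\partial_\mu$ are bounded, so
$$\sup_{\mathcal G_N}|\mathbb E[\mathbf 1_E\operatorname{sign}Z]|\ge\frac{\big|M^{-1}\int_0^M\{a_N(\theta'',\mu)-a_N(\theta',\mu)\}\,d\mu\big|}{(\theta''-\theta')\Delta_N}-\frac CM. \tag{9}$$

Fix $\theta$. Along any sequence of values of $\mu$, the hypothesis gives $N_{1d}/N\to\pi_{1d}^*$ in probability. Hence $Ns^2\to V(x_1^*(\theta))$ in probability, and $Z\Rightarrow\mathcal N(0,1)$ by Donsker's theorem. Since $\sqrt Ns$ is bounded on $E$ and $\int\psi\,d\Phi=\sqrt{2/\pi}$,
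$$\sqrt Na_N(\theta,\mu)\to\sqrt{2V(x_1^*(\theta))/\pi}\qquad\text{uniformly in }\mu.$$
The limits at $\theta'$ and $\theta''$ differ. Letting $M\to\infty$ in (9) bounds its left side below by $c/(\sqrt N\Delta_N)$.

Finally, $Z$ has no atom, and Lemma A.1 gives
$$\mathbb E[\mathbf 1_E\operatorname{sign}Z]=1-2\mathbb P(T_N\le0)+O\big(1/(N\Delta_N^2)\big).$$
The remainder is of smaller order, which proves (ii). ∎

### E Proof of Theorem 4

The following lemma adapts the argument of [4].

**Lemma E.1.** *Let $M_n=\sum_{t\le n}\eta_t$ be a martingale with filtration $(\mathcal F_t)$. Suppose $|\eta_t|\le G_t$, where $G_t$ is independent of $\mathcal F_{t-1}$ and $\mathbb EG_t^4\le C$. Suppose also that $\mathbb E|\mathbb E(\eta_t^2\mid\mathcal F_{t-1})-1|\le Ct^{-1/2}$. Then $K_n:=d_K(M_n/\sqrt n)\le Cn^{-1/2}\log(n+1)$.*

*Proof.* Fix $\lambda\ge1$ and put $b_t^2=n-t+\lambda^2$. Let $Z_t$ be independent standard normals. Gaussian smoothing [4, Lemma 1] gives
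$$K_n\le2\sup_y\big|\mathbb E\Phi((y-M_n)/\lambda)-\Phi(y/b_0)\big|+C\lambda/\sqrt n.$$
The difference inside the supremum equals
$$\sum_t\mathbb E\Big[\Phi\Big(\frac{y-M_{t-1}-\eta_t}{b_t}\Big)-\Phi\Big(\frac{y-M_{t-1}-Z_t}{b_t}\Big)\Big].$$

Expand each term to second order. The linear terms vanish. The quadratic terms total at most $C\sum_tt^{-1/2}b_t^{-2}\le Cn^{-1/2}\log(n+1)$. With $\bar G=G_t+|Z_t|$, remainder $t$ is at most
$$Cb_t^{-3}\,\mathbb E\big[\bar G^3\exp\{-(|y-M_{t-1}|-\bar G)_+^2/(4b_t^2)\}\big].$$

The remainders with $t\le n/2+1$ total $O(n^{-1/2})$. For later $t$, condition on $\bar G$ and use $\mathbb P(|y-M_{t-1}|\le h)\le Ch/\sqrt n+2K_{t-1}$. This bounds the remainder by $Cb_t^{-3}(b_t/\sqrt n+K_{t-1})$. Therefore
$$K_n\le\frac{C(\lambda+\log(n+1))}{\sqrt n}+\frac C\lambda\max_{n/2\le k<n}K_k.$$
Choose $\lambda$ with $C/\lambda\le1/2$ and apply induction. ∎

Let $j_t$ be either a fixed index or the leader $J_t$. Put $n=N-n_0$ and $\eta_t=\sqrt n\,h_{tj_t}(\Gamma_{tj_t}-\tau_{j_t})$. On $\{\mathrm{err}_{t-1}\le c\}$, the variable $\eta_t$ has conditional mean zero. Moreover, when $X_t\in\mathcal S_j$,
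$$\Gamma_{tj}-\tau_j=(2D_t-1)(Y_t-\mu_{jD_t})/e_{tjD_t}+O(\mathrm{err}_{t-1}). \tag{10}$$
Hence its conditional variance is $1+O(\mathrm{err}_{t-1})$.

When $\mathrm{err}_{t-1}>c$, replace $\eta_t$ by an independent random sign. By Lemma A.1, a replacement after time $n_0$ has probability $O(N^{-1/2})$. To obtain an envelope, realize a fresh outcome $Y_{t,jd}$ for every cell at time $t$, and take $G_t=C(1+\sum_{j,d}|Y_{t,jd}-\mu_{jd}|)$. Lemma E.1 then applies.

It follows that each of
$$Z_j=H_j(\tilde\tau_j-\tau_j)\quad(1\le j\le m),\qquad Z_0=H_0(\tilde\tau_0-\tau_1)+\mathcal R$$
has $d_K\le CN^{-1/2}\log N$, where $\mathcal R=\sum_th_{tJ_t}(\tau_1-\tau_{J_t})\ge0$. By overlap and Chebyshev's inequality, $H_0,\dots,H_m$ are all of order $\sqrt N$ outside an event of probability $O(N^{-1/2})$.

**Part (i)** follows from the bound for $Z_1$ and the selection bound in Lemma A.1.

**Part (ii).** If $\tau_1$ lies below the lower endpoint, then $Z_0>z$. If it lies above the upper endpoint, then $Z_1<-z$. This proves the coverage bound.

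When $\mathrm{err}_{t-1}\le c$, we have $h_{tJ_t}\le C/\sqrt N$ and $\tau_1-\tau_{J_t}\le4\,\mathrm{err}_{t-1}\mathbf 1\{\mathrm{err}_{t-1}\ge\Delta/4\}$. The last expression has mean at most $C\min\{t^{-1/2},(t\Delta)^{-1}\}$. Bounding this minimum by its first term, and also by the geometric mean of its terms, gives $\mathcal R=O_p(\sqrt{\varepsilon_N})$. Both endpoints are therefore $\tau_1+O_p(N^{-1/2})$, uniformly.

**Part (iii).** Write $V^*=V_1(x_1^*)$ and
$$\eta_t^*=\frac{\mathbf 1\{X_t\in\mathcal S_1\}(2D_t-1)(Y_t-\mu_{1D_t})}{\pi^*_{1D_t}\sqrt{V^*}}.$$
For $t>\max(n_0,n_1)$, equation (10) gives
$$\mathbb E[(\eta_t-\eta_t^*)^2\mid\mathcal H_{t-1}]\le C\big(\mathrm{err}_{t-1}^2+|\hat x_{t1}-x_1^*|^2+\mathbf 1\{j_t\ne1\}\big).$$
For $j_t=1$ and for $j_t=J_t$, the time average of the expected right side tends to zero, by Lemma A.1 and Theorem 1. The first $o(N)$ terms are negligible.

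Thus $Z_0$ and $Z_1$ both equal $N^{-1/2}\sum_t\eta_t^*+o_p(1)$. So does $\sqrt{N/V^*}(\hat\tau_1-\tau_1)$, by Theorem 1. The law of large numbers for bounded martingale differences shows that $H_0$ and $H_1$ are $\sqrt{N/V^*}(1+o_p(1))$. Also $\mathcal R=o_p(1)$.

With probability tending to one, $j^*=1$ and the maximum defining $I_N$ is attained at $j=1$. The variance statement of Theorem 2 completes the proof. ∎

## References

1. Andrews, I., Kitagawa, T. and McCloskey, A. (2024). Inference on winners. *Quart. J. Econ.* 139, 305–358.
2. Baldi Antognini, A., Frieri, R. and Zagoraiou, M. (2026). A general theory of nonparametric response-adaptive randomization. arXiv:2611.20965.
3. Bibaut, A., Dimakopoulou, M., Kallus, N., Chambaz, A. and van der Laan, M. (2021). Post-contextual-bandit inference. *NeurIPS* 34.
4. Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* 10, 672–688.
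5. Chen, J. and Andrews, I. (2023). Optimal conditional inference in adaptive experiments. arXiv:2309.12162.
6. Chen, L. H. Y. and Shao, Q.-M. (2001). A non-uniform Berry–Esseen bound via Stein's method. *Probab. Theory Related Fields* 120, 236–254.
7. Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.
8. Glynn, P. and Juneja, S. (2004). A large deviations perspective on ordinal optimization. *Proc. Winter Simulation Conference*.
9. Goldberger, M. (2026). Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.
10. Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *Proc. Natl. Acad. Sci.* 118.
11. Halder, B., Sengupta, I., Chowdhury, K., Praharaj, S. and Khamaru, K. (2026). Stabilizing bandits using regularization: Precise regret and a quantitative central limit theorem. arXiv:2603.10184.
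12. Hu, F. and Zhang, L.-X. (2004). Asymptotic properties of doubly adaptive biased coin designs for multitreatment clinical trials. *Ann. Statist.* 32, 268–301.
13. Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10, 154–166.
14. Landers, D. and Rogge, L. (1976). The exact approximation order in the central-limit-theorem for random summation. *Z. Wahrsch. Verw. Gebiete* 36, 269–283.
15. Li, Z. and Wan, Y. (2026). Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.
16. Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44, 713–742.
17. Wang, L., Chen, Y. and Lu, J. (2026). Sharp characterization of bias in post-bandit inference. arXiv:2608.01069.
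18. Wei, W., Ma, X. and Wang, J. (2023). Adaptive experiments toward learning treatment effect heterogeneity. arXiv:2312.06883.
19. Whitehouse, J., Brunskill, E. and Syrgkanis, V. (2026). Inference on the value of policy improvement in adaptive experiments. arXiv:2610.15789.
20. Woodroofe, M. (1989). Very weak expansions for sequentially designed experiments: Linear models. *Ann. Statist.* 17, 1087–1102.
21. Woodroofe, M. and Coad, D. S. (1997). Corrected confidence sets for sequentially designed experiments. *Statist. Sinica* 7, 53–74.
22. Yagouti, R., Degenne, R. and Kaufmann, E. (2026). On response-adaptive targeting strategies for multi-treatment experiments. arXiv:2606.17777.
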